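\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hel}{\operatorname{Hel}}

\title{The Value of Vine Copula Simulation in Portfolio Selection:\\
Minimax Rates for Investing in an Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much a fitted vine-copula simulator can improve on the history of the asset being traded. An investor allocates between cash and one index over a fixed horizon. She has constant relative risk aversion of at least one, a running conditional value-at-risk (CVaR) penalty, and a proportional cost on changes of target weight. Periods are independent and identically distributed, the index return is bounded and non-degenerate, and the margins are otherwise unknown continuous distributions. The first tree of the vine joins the index to $d$ other assets. Up to a uniform error $\zeta$, its pair copulas are Student-$t$, with unknown parameters in a compact set of positive correlations and degrees of freedom at least one. The higher trees are arbitrary, provided they leave the equivalent of $m\le d$ conditionally independent assets. We prove that the minimax loss of a policy learned from $2n$ periods has order
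\[
 \frac1{n\sqrt m}+\frac1{n^2}+\min\Bigl\{\zeta^2,\frac1n\Bigr\}.
\]
The optimal order is $1/n$ for policies learned from the index series alone, which include those optimised in simulators whose margins are fitted one series at a time. It is also $1/n$ for all policies under any Gaussian copula, even a known one. The improvement comes from an explicit correction of the empirical distribution function of the index. The corrected function attains the displayed rate in mean squared error for every continuous margin, and this rate is again minimax.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Estimation error is a basic obstacle in portfolio choice. The precision of an average return is governed by the length of the available history \citep{merton}, and a portfolio computed from $n$ observations typically loses expected utility of order $1/n$ \citep{kanzhou}. At realistic sample sizes this loss can outweigh the benefit of optimisation \citep{demiguel}. A market simulator supplies any number of training paths, but it is estimated from the same history. It is therefore unclear how much a policy can gain from being trained in one.

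\citet{gy} train portfolio policies in a Student-$t$ vine-copula simulator, for an investor with constant relative risk aversion (CRRA) and a running CVaR penalty. They bound the true-market loss in terms of assumed errors in the fitted model. Empirically, they find that adding simulated paths to historical ones gives similar growth with less turnover. Their bounds limit the harm that a simulator can do. They leave open whether it has a statistical advantage over historical training.

In this paper, we answer this question, up to constants, for an investor who trades one index and observes many other assets over independent periods. A Student-$t$ vine rooted at the index can reduce the loss by a factor that grows without bound, although no margin is given a parametric form. This gain is lost if the margins are fitted before the copula, as is customary. It does not exist under a Gaussian copula.

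The mechanism is as follows. The empirical distribution function errs because the rank of an index return is a noisy proxy for its true quantile. The other assets respond to the true quantile, so their cross-section measures it on each date. Their margins are unknown, however, and the measurement must be calibrated from the same history. Under Gaussian dependence, the cross-section cannot separate a lucky history from a shift of all margins. Under Student-$t$ dependence, the quantile of the index also determines the conditional dispersion of the other assets. We show that this removes the ambiguity.

\subsection{Related work}

Vine copulas assemble a joint law from bivariate building blocks \citep{bedford,aas}. Vines rooted at a market index are an established model for equity returns \citep{heinen,brechmann}. Truncating such a vine after its first tree gives a one-factor copula \citep{kj13} with an observed factor. \citet{kj22} and \citet{fanjoe} recover a latent copula factor from a large cross-section, and we borrow this idea. Our task requires an accuracy below the sampling error of the empirical margins, which therefore cannot be treated as known.

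The closest statistical results concern the estimation of margins with knowledge of the copula. For smooth copulas in a fixed dimension, \citet{chen} and \citet{segers} improve the asymptotic variance of the empirical distribution function while retaining the rate $n^{-1/2}$. \citet{medovikov} obtain efficiency gains for parametric margins under an unknown copula. \citet{einmahl} construct a particular known, non-smooth copula under which the margins can be estimated at rate $\log n/n$. We treat a standard smooth family with unknown parameters and find the minimax rate jointly in the sample size, the size of the cross-section and the misspecification.

On the decision side, \citet{cetingoz} argue that generating more synthetic returns does not remove the error inherited from the original sample. \citet{elmachtoub} show that optimising in a well-specified parametric model is asymptotically preferable to sample-average optimisation, where both losses have order $1/n$. In our nonparametric setting the two orders differ. The gain is created when the simulator is fitted, and does not come from the number of paths drawn from it.

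\subsection{Results and contributions}

Let $m$ be the effective number of assets that are conditionally independent given the index. Let $\zeta$ bound the departure of the first-tree conditional distribution functions from the Student-$t$ family. Definition~\ref{def:model} makes both quantities precise. For a history of $2n$ independent periods, put
\begin{equation}
 \varepsilon_n=\frac1{n\sqrt m}+\frac1{n^2}+\min\Bigl\{\zeta^2,\frac1n\Bigr\}.
 \label{eq:rate}
\end{equation}
The pair parameters are unknown, may differ across assets, and lie in the compact domain of Example~\ref{ex:student}. Our contributions are the following.
\begin{itemize}
 \item Theorem~\ref{thm:margin} shows that $\varepsilon_n$ is the order of the minimax mean squared error for the distribution function of the index, over all continuous margins. If its quantile function is Lipschitz, $\zeta=0$ and $m\le n$, Theorem~\ref{thm:mean} gives the minimax order $1/(nm)$ for its expected return. The upper bounds hold for every pair-copula family satisfying Assumption~\ref{ass:family}.
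 \item Theorem~\ref{thm:policy} shows that $\varepsilon_n$ is also the order of the minimax loss in the CRRA--CVaR problem. Here the horizon is fixed, risk aversion is at least one, and the index return is bounded with second moment above a small fixed constant. An optimal rule trains in a simulator that mixes the corrected and historical margins.
 \item Theorem~\ref{thm:history} shows that the optimal order is $1/n$ when only the index series is used, whatever the copula. Under a Gaussian copula it is $1/n$ even when all series are used.
\end{itemize}
For a correctly specified vine, the improvement is thus of order $\min\{\sqrt m,n\}$. It is at most a constant once $\zeta\ge n^{-1/2}$. Our market is narrower than that of \citet{gy}, who allow serial dependence and several traded assets. In return, our bounds start from the data and have matching lower bounds.

\paragraph{Organisation of the paper.}
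Section~\ref{sec:problem} specifies the market, the vine model and the objective. Section~\ref{sec:margin} constructs the fitted margin and determines its accuracy. Section~\ref{sec:performance} compares simulator-based and historical policies, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem formulation}
\label{sec:problem}

\subsection{Market dynamics and admissible strategies}

In each period we observe a vector $(R,Y^1,\ldots,Y^d)$ with law $P$, independently across periods. Here $R$ is the discounted net return of an index and $Y^1,\ldots,Y^d$ are the returns of other assets. Their distribution functions $F,F_1,\ldots,F_d$ are continuous and unknown. The investor has a historical sample of $2n$ periods and then trades for $T$ further periods.

At date $t=0,\ldots,T-1$ she places a fraction $a_t\in[0,1]$ of her wealth in the index and the rest in cash. Starting from $X_0=1$ and $a_{-1}=0$, wealth evolves according to
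\begin{equation*}
 X_{t+1}=X_t\,e^{-\kappa|a_t-a_{t-1}|}\,(1+a_tR_{t+1}).
\end{equation*}
This is the target-to-target cost convention of the empirical comparisons in \citet{gy}. A \emph{learning rule} chooses $a_t$ as a measurable function of the historical sample, the returns observed up to date $t$, and independent randomisation. It may depend on the model class, but not on $P$.

\subsection{Vine models and dependence misspecification}

Write $U=F(R)$ and $V^j=F_j(Y^j)$. We consider vines whose first tree joins the index to each other asset. The first tree specifies the conditional distribution functions $h_j(v\mid u)=P(V^j\le v\mid U=u)$. The higher trees specify the dependence among $V^1,\ldots,V^d$ given $U$. Fix a family of pair copulas $\mathsf C_\theta$, $\theta\in\Theta$, and let $h_\theta(v\mid u)=\partial_u\mathsf C_\theta(u,v)$.

\begin{definition}
\label{def:model}
For an integer $1\le m\le d$ and $0\le\zeta\le1$, the class $\mathcal P(m,\zeta)$ consists of the laws with continuous margins for which some version of the conditional law given $U$ has the following properties.
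\begin{enumerate}
 \item For each $j$ there is $\theta_j\in\Theta$ with $\sup_{u,v}|h_j(v\mid u)-h_{\theta_j}(v\mid u)|\le\zeta$.
 \item For every $u$ and all measurable $f_1,\ldots,f_d:[0,1]\to[-1,1]$,
 \begin{equation}
  \operatorname{Var}\Bigl(\frac1d\sum_{j=1}^df_j(V^j)\Bigm|U=u\Bigr)\le\frac1m.
  \label{eq:effective}
 \end{equation}
\end{enumerate}
\end{definition}

Equation~\eqref{eq:effective} always holds with $m=1$. It holds with $m=d$ for a vine truncated after the first tree. If the assets form conditionally independent sectors of size at most $s$, it holds with $m=\lfloor d/s\rfloor$. The higher trees need not be parametric or simplified, and we never estimate them.

\subsection{The investment objective}

Let $\mathsf U_\gamma(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma>1$ and $\mathsf U_1(x)=\log x$. The CVaR at level $\alpha$ of the one-period loss before costs is $a_t\mathcal C(F)$, where
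\[
 \mathcal C(F)=-\frac1{1-\alpha}\int_0^{1-\alpha}F^{-1}(u)\,du.
\]
The objective and the loss of a learning rule are
\begin{equation*}
 J_P(a)=\E\Bigl[\mathsf U_\gamma(X_T)-\lambda\sum_{t<T}a_t\,\mathcal C(F)\Bigr],
 \qquad \mathcal L(P,a)=J_P^*-J_P(a).
\end{equation*}
The expectation includes the historical sample, and $J_P^*$ is the optimal value when $P$ is known. For $\sigma>0$, let $\mathcal F_\sigma$ be the set of distribution functions on $[-\frac12,\frac12]$ with second moment at least $\sigma^2$. The following assumption is used only in Section~\ref{sec:performance}.

\begin{assumption}
\label{ass:market}
The horizon $T\ge1$ and the constants $\gamma\ge1$, $\lambda\ge0$, $\frac12\le\alpha<1$ and $0\le\kappa<\frac18$ are fixed, and $F\in\mathcal F_\sigma$.
\end{assumption}

The positive constants $c$ and $C$ may change between lines. They depend only on the pair-copula family and, in Section~\ref{sec:performance}, on $T,\gamma,\lambda,\alpha,\kappa,\sigma$. They never depend on $n,d,m,\zeta$ or the margins.

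\section{Marginal estimation through the vine}
\label{sec:margin}

\subsection{From pair copulas to the quantiles of the index}

We compare each asset with $K$ of its own quantiles. Fix levels $\mathbf v=(v_1,\ldots,v_K)\in(0,1)^K$. For $\eta=(\mathbf v',\theta)\in(0,1)^K\times\Theta$, put $H(u,\eta)=(h_\theta(v'_k\mid u))_{k\le K}$, and define
\begin{equation*}
 g(u,\theta)=\partial_uH\bigl(u,(\mathbf v,\theta)\bigr),\qquad
 D(u,\theta)=\partial_\eta H\bigl(u,(\mathbf v,\theta)\bigr),\qquad
 \varpi(u)=u(1-u).
\end{equation*}
The vector $g$ is the response to the quantile of the index. The matrix $D$ is the response to errors in the thresholds and in the pair parameter.

\begin{assumption}
\label{ass:family}
The set $\Theta$ is a compact convex subset of a Euclidean space, distinct parameters give distinct copulas, and $h_\theta(v\mid u)$ is continuously differentiable on $(0,1)^2\times\Theta$. There are levels $\mathbf v$ and a constant $A$ such that the following hold for every $\theta\in\Theta$, with $\eta=(\mathbf v,\theta)$.
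\begin{enumerate}
 \item $|g(u,\theta)|\ge1/A$ and $|D(u,\theta)|\le A$ for all $u\in(0,1)$.
 \item For all $u,u'\in(0,1)$ and $\eta'\in(0,1)^K\times\Theta$,
 \[
  \bigl|H(u',\eta')-H(u,\eta)-g(u,\theta)(u'-u)-D(u,\theta)(\eta'-\eta)\bigr|
  \le A|g(u,\theta)|\Bigl\{\frac{(u'-u)^2}{\varpi(u)}+|\eta'-\eta|^2\Bigr\}.
 \]
 \item If $D(u,\theta)\dot\eta$ is a scalar multiple of $g(u,\theta)$ for every $u\in[\frac14,\frac34]$, then $\dot\eta=0$.
\end{enumerate}
\end{assumption}

The third condition is the essential one. It says that no calibration error can imitate a change in the quantiles of the index. It fails for the Gaussian family, where a common shift of the normal scores of $\mathbf v$ has the same effect as a shift of the normal score of $u$.

\begin{example}
\label{ex:student}
Assumption~\ref{ass:family} holds, with $\mathbf v=(\frac12,\frac23,\frac34)$, for the Student-$t$ pair copulas with parameters $0<\rho_-\le\rho\le\rho_+<1$ and $1\le\nu_-\le\nu\le\nu_+<\infty$.
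\end{example}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

We split the historical sample into two halves of $n$ periods and proceed in four steps.
\begin{enumerate}
 \item \emph{Preliminary fit.} On the first half, let $\widehat y_{jk}$ be the empirical $v_k$-quantile of $Y^j$. Let $\widehat\theta_j\in\Theta$ minimise the uniform distance between $\mathsf C_\theta$ and the empirical copula of $(R,Y^j)$.
 \item \emph{Residuals.} Sort the second half so that $R_{(1)}<\cdots<R_{(n)}$, and let $Y^j_{[i]}$ be the return of asset $j$ in the period of $R_{(i)}$. With $u_i=i/(n+1)$, put
 \[
  z_{ij}=\bigl(\one\{Y^j_{[i]}\le\widehat y_{jk}\}\bigr)_{k\le K}-H\bigl(u_i,(\mathbf v,\widehat\theta_j)\bigr),
  \qquad g_{ij}=g(u_i,\widehat\theta_j),\qquad D_{ij}=D(u_i,\widehat\theta_j).
 \]
 \item \emph{Calibration.} Let $\Pi_{ij}$ be the orthogonal projection onto $g_{ij}^\perp$, and let $I_0=\{i:\frac14\le u_i\le\frac34\}$. Set
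 \[
  M_j=\frac1n\sum_{l\in I_0}D_{lj}^\top\Pi_{lj}D_{lj},\qquad
  \widehat e_j=M_j^{-1}\frac1n\sum_{l\in I_0}D_{lj}^\top\Pi_{lj}z_{lj}.
 \]
 \item \emph{Cross-sectional average.} Set
 \[
  \widehat\delta_i=\frac1d\sum_{j=1}^d\frac{g_{ij}^\top(z_{ij}-D_{ij}\widehat e_j)}{|g_{ij}|^2},\qquad i=1,\ldots,n.
 \]
\end{enumerate}
The target of $\widehat\delta_i$ is $\delta_i=F(R_{(i)})-u_i$, the difference between the true quantile and the normalised rank. Let $\mathcal G$ be generated by the first half of the sample and the index returns of the second half. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{proposition}
\label{prop:expansion}
Under Assumption~\ref{ass:family}, there is $n_0\ge12$, depending only on the family, such that the following holds for $n\ge n_0$ and $P\in\mathcal P(m,\zeta)$. The matrices $M_j$ are invertible, and
\[
 \widehat\delta_i=\delta_i+\xi_i+\varrho_i,\qquad i=1,\ldots,n.
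\]
Given $\mathcal G$, the $\xi_i$ are independent and centred, with variance at most $C/m$. Moreover, for a $\mathcal G$-measurable variable $Z$ that does not depend on $i$,
\begin{equation}
 \E[\varrho_i^2\mid\mathcal G]^{1/2}\le\frac{C\delta_i^2}{\varpi(u_i)}+Z,
 \qquad \|Z\|_4\le C\Bigl(\frac1{\sqrt{nm}}+\frac1n+\zeta\Bigr).
 \label{eq:remainder}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

The preliminary errors have order $n^{-1/2}$ and are correlated across assets, so averaging alone would not remove them. The calibration step cancels them to first order. This use of sample splitting and orthogonality is standard in semiparametric estimation; see \citet{cherno}. For $n<n_0$ we set $\widehat\delta_i=0$.

\subsection{Minimax rates for the marginal law and the expected return}

Let $F_n$ be the empirical distribution function of the index on the second half, and let $N(x)=nF_n(x)$. Put $k=\lceil n/(4\sqrt m)\rceil$. Let $I(x)=\{N(x)+1,\ldots,N(x)+k\}$ if $N(x)\le n/2$, and $I(x)=\{N(x)-k+1,\ldots,N(x)\}$ otherwise. Our estimator is
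\begin{equation}
 \widetilde F(x)=F_n(x)+\frac\omega k\sum_{i\in I(x)}\widehat\delta_i,
 \qquad \omega=\frac1{1+n\zeta^2}.
 \label{eq:estimator}
\end{equation}
It gives weight $\omega$ to the fully corrected margin and weight $1-\omega$ to the historical margin.

\begin{theorem}
\label{thm:margin}
Under Assumption~\ref{ass:family}, for all $n\ge1$,
\[
 \sup_{P\in\mathcal P(m,\zeta)}\ \sup_{x\in\R}\ \E\bigl(\widetilde F(x)-F(x)\bigr)^2\le C\varepsilon_n.
\]
For the Student-$t$ family of Example~\ref{ex:student}, the left-hand side is at least $c\varepsilon_n$ with any estimator in place of $\widetilde F$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

The square root of $m$ comes from a balance of two errors. Averaging $k$ neighbouring ranks leaves measurement variance $1/(km)$, while $\delta_i$ moves across the window with variance $k/n^2$. For the mean of a regular margin, all ranks can be averaged, and the gain is larger. Define
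\[
 \widehat\mu=\frac1n\sum_{i=1}^nR_{(i)}-\sum_{i=1}^{n-1}\widehat\delta_i\,\bigl(R_{(i+1)}-R_{(i)}\bigr).
\]

\begin{theorem}
\label{thm:mean}
Under Assumption~\ref{ass:family}, if $P\in\mathcal P(m,\zeta)$ and $F^{-1}$ is $L$-Lipschitz, then
\[
 \E(\widehat\mu-\E R)^2\le CL^2\Bigl(\frac1{nm}+\frac1{n^2}+\zeta^2\Bigr).
\]
For the Student-$t$ family of Example~\ref{ex:student}, every estimator of $\E R$ has mean squared error at least $cL^2/(nm)$ for some such $P$ with $\zeta=0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

\section{Portfolio performance with simulated and historical data}
\label{sec:performance}

\subsection{Performance of policies selected under the fitted model}

Since periods are independent, the optimal policy depends on $P$ only through $F$. For a distribution function $G$ on $[-\frac12,\frac12]$ with second moment at least $\sigma^2/2$, let $\pi_G$ be the optimal feedback policy when index returns are drawn from $G$. Let $a^*(G)$ be its initial allocation. For any other $G$, let $\pi_G$ hold cash. We measure model error by $W(F,G)=\int|F-G|\,dx$, a distance that remains informative for a discrete fitted margin.

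\begin{lemma}
\label{lem:transfer}
Under Assumption~\ref{ass:market}, the policies $\pi_G$ are uniquely defined, and for every $G$ on $[-\frac12,\frac12]$,
\[
 \mathcal L(P,\pi_G)\le C\,W(F,G)^2.
\]
If $G\in\mathcal F_\sigma$, then $|a^*(F)-a^*(G)|\le C\,W(F,G)$. Every learning rule satisfies $\mathcal L(P,a)\ge c\,\E(a_0-a^*(F))^2$. These statements do not require $F$ to be continuous.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:performance}.
\end{proof}

To obtain a simulator, project $\widetilde F$ in $L^2[-\frac12,\frac12]$ onto the nondecreasing functions with values in $[0,1]$. This isotonic regression defines a distribution function $\widehat F$ on $[-\frac12,\frac12]$, which supplies both the simulated paths and the CVaR charge. Write $\mathcal P_\sigma(m,\zeta)$ for the laws in $\mathcal P(m,\zeta)$ with $F\in\mathcal F_\sigma$.

\begin{theorem}
\label{thm:policy}
Under Assumptions~\ref{ass:market} and~\ref{ass:family}, for all $n\ge1$,
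\[
 \sup_{P\in\mathcal P_\sigma(m,\zeta)}\mathcal L(P,\pi_{\widehat F})\le C\varepsilon_n.
\]
There is $\sigma_0>0$, depending only on $T,\gamma,\lambda,\alpha,\kappa$, with the following property. For $\sigma\le\sigma_0$ and the Student-$t$ family of Example~\ref{ex:student}, every learning rule satisfies
\[
 \sup_{P\in\mathcal P_\sigma(m,\zeta)}\mathcal L(P,a)\ge c\varepsilon_n.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:performance}.
\end{proof}

\subsection{Historical training and Gaussian dependence}

For a copula $\mathsf C$ in dimension $d+1$, let $\mathcal M_\sigma(\mathsf C)$ be the set of laws with copula $\mathsf C$, continuous margins and $F\in\mathcal F_\sigma$. In the next result, the investor knows $\mathsf C$.

\begin{theorem}
\label{thm:history}
Under Assumption~\ref{ass:market}, $\mathcal L(P,\pi_{F_n})\le C/n$. If $\sigma\le\sigma_0$, then
\[
 \sup_{P\in\mathcal M_\sigma(\mathsf C)}\mathcal L(P,a)\ge\frac cn
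\]
in each of the following cases, with $c$ independent of $\mathsf C$.
\begin{enumerate}
 \item The copula is arbitrary, and the rule uses the historical sample only through the index returns.
 \item The copula is Gaussian, and the rule is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:performance}.
\end{proof}

The first case covers replay of the historical index returns. It also covers exact optimisation in any simulator of independent periods whose margins are fitted one series at a time, and in any fixed mixture of its return law with the historical one. To benefit from the vine, the investor must let the pair copulas change the fitted margin.

\section{Conclusion}
\label{sec:conclusion}

For index allocation over independent periods, Equation~\eqref{eq:rate} gives the statistical value of a Student-$t$ vine simulator. Its first term measures the information in the cross-section. Its second reflects the spacing of the historical observations. Its third shows that the gain rests on the form of the first-tree pair copulas, and is at most a constant factor when that form is uncertain at the scale $n^{-1/2}$.

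Several questions remain open. Our estimator takes $m$ and $\zeta$ as given, and we have neither optimised the constants nor tested the method on market data. We do not treat serial dependence, several traded assets or the Clayton family. In a D-vine, each asset has at most two first-tree neighbours, so any gain that grows with the dimension would require an argument that goes beyond those neighbours.

\appendix
\section{Proofs}

We use three standard facts.
\begin{itemize}
 \item If $B_s$ is the $s$th order statistic of $n$ independent uniforms and $N$ is binomial with parameters $(n,u)$, then
 \begin{equation}
  \Bigl\|B_s-\frac s{n+1}\Bigr\|_8\le\frac{C\sqrt{\min\{s,n+1-s\}}}n,
  \qquad\|N-nu\|_8\le C\sqrt{nu+1}.
  \label{eq:moments}
 \end{equation}
 In particular, $\|\delta_i\|_8^2\le C\varpi(u_i)/n$.
 \item For continuous margins, the uniform error of a bivariate empirical copula has $L^8$ norm at most $Cn^{-1/2}$. This follows from the corresponding bound for empirical distribution functions \citep[Section~2.14]{vw} and the Lipschitz property of copulas.
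 \item Write $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $\Hel$ dominates total variation. If two sample laws are within $\frac12$ in total variation and a real parameter differs between them by $\Delta$, then every estimator has mean squared error at least $c\Delta^2$ under one of them. This is Le Cam's two-point bound \citep[Chapter~2]{tsybakov}.
\end{itemize}

\subsection{Proofs for Section~\ref{sec:margin}}
\label{app:margin}

\begin{proof}[Proof of Example~\ref{ex:student}]
Let $\Psi_\nu$ be the distribution function with density $\psi_\nu(x)=k_\nu(1+x^2)^{-(\nu+1)/2}$. The usual formula for the Student-$t$ conditional distribution \citep{aas} can be written as
\begin{equation}
 h_{\rho,\nu}(v\mid u)=\Psi_{\nu+1}(q),\qquad q=\beta\cos\vartheta-\tau\sin\vartheta,
 \label{eq:angle}
\end{equation}
where
\[
 \vartheta=\arctan\Psi_\nu^{-1}(u),\qquad
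 \beta=\frac{\Psi_\nu^{-1}(v)}{\sqrt{1-\rho^2}},\qquad
 \tau=\frac\rho{\sqrt{1-\rho^2}}>0.
\]
This function is smooth. The value $\mathsf C_\theta(\frac12,\frac12)=\frac14+\arcsin(\rho)/(2\pi)$ determines $\rho$. The limit $h_\theta(\frac12\mid0+)=\Psi_{\nu+1}(\tau)$ then determines $\nu$. Indeed, it increases strictly with $\nu$, because $\psi_{\nu'}/\psi_\nu$ decreases strictly in $|x|$ for $\nu'>\nu$.

From now on, $\beta$ and $q$ denote the vectors in $\R^3$ associated with the three levels. At $\mathbf v$ we have $0=\beta_1<\beta_2<\beta_3$. Thus $\beta$ and $\one=(1,1,1)$ are linearly independent, and remain so for levels in a small closed box around $\mathbf v$.

\emph{Derivative bounds.}
We have $u=\mathcal U(\vartheta,\nu):=k_\nu\int_{-\pi/2}^\vartheta\cos^{\nu-1}s\,ds$. Put $\varpi=\varpi(u)$ and $\ell=\log(e/\varpi)$. Integration over the nearer tail gives, uniformly in $\nu$,
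\[
 \varpi\asymp\cos^\nu\vartheta,\qquad
 |\mathcal U_\nu|\le C\varpi\ell,\qquad|\mathcal U_{\nu\nu}|\le C\varpi\ell^2,
\]
where subscripts denote partial derivatives. Also $|\mathcal U_{\nu\vartheta}|\le C\ell\,\mathcal U_\vartheta$. Implicit differentiation yields
\begin{align*}
 \vartheta_u&=1/\mathcal U_\vartheta\asymp\varpi^{1/\nu-1},&
 |\vartheta_{uu}|&=(\nu-1)|\tan\vartheta|\,\vartheta_u^2\le C\vartheta_u/\varpi,\\
 |\vartheta_\nu|&=\vartheta_u|\mathcal U_\nu|\le C\ell\cos\vartheta,&
 |\vartheta_{u\nu}|&\le C\vartheta_u\bigl(\ell+|\vartheta_\nu\tan\vartheta|\bigr)\le C\ell\vartheta_u,
\end{align*}
and
\[
 |\vartheta_{\nu\nu}|\le|\vartheta_{u\nu}\mathcal U_\nu|
 +\vartheta_u\bigl(|\mathcal U_{\nu\nu}|+|\mathcal U_{\nu\vartheta}\vartheta_\nu|\bigr)
 \le C\ell^2\cos\vartheta\le C.
\]
By Equation~\eqref{eq:angle}, $H$ is a smooth function of $(\vartheta,\eta)$ on the compact product of $[-\frac\pi2,\frac\pi2]$, the box and $\Theta$. Its $\vartheta$-derivative never vanishes, since $\beta\sin\vartheta+\tau\one\cos\vartheta\ne0$. The chain rule therefore gives, for levels in the box,
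\begin{equation}
 |g|\asymp\varpi^{1/\nu-1},\qquad|\partial_ug|\le C|g|/\varpi,\qquad
 |\partial_uD|\le C\ell|g|,\qquad|\partial_\eta H|+|\partial_\eta^2H|\le C.
 \label{eq:derivatives}
\end{equation}
Since $\nu\ge1$, the first condition follows.

\emph{The remainder bound.}
Fix $\theta$ and let $\delta=u'-u$. We claim that
\begin{equation}
 |H(u',\eta)-H(u,\eta)-g(u)\delta|\le C|g(u)|\frac{\delta^2}\varpi,
 \qquad|D(u')-D(u)|\le C|g(u)|\frac{|\delta|}{\sqrt\varpi}.
 \label{eq:uremainder}
\end{equation}
If $|\delta|\le\varpi/2$, then $\varpi(\cdot)$ is comparable to $\varpi$ between $u$ and $u'$. The claim follows from Equation~\eqref{eq:derivatives} and $\ell\le C\varpi^{-1/2}$. If $|\delta|>\varpi/2$, integrate Equation~\eqref{eq:derivatives} over an interval of length $|\delta|$ to obtain
\[
 |H(u',\eta)-H(u,\eta)|\le C|\delta|^{1/\nu}\le C|g(u)||\delta|,\qquad
 |D(u')-D(u)|\le C|\delta|^{1/\nu}\log\frac e{|\delta|}\le C\ell|g(u)||\delta|.
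\]
As $|\delta|\le2\delta^2/\varpi$ in this case, the claim follows again.

Next, $|H(u',\eta')-H(u',\eta)-D(u')(\eta'-\eta)|\le C|\eta'-\eta|^2$. For levels in the box, this is Taylor's theorem. For other levels, the left-hand side is bounded and $|\eta'-\eta|$ is bounded below. Adding this estimate to Equation~\eqref{eq:uremainder}, and using $2|\delta||\eta'-\eta|/\sqrt\varpi\le\delta^2/\varpi+|\eta'-\eta|^2$, proves the second condition.

\emph{The third condition.}
Let $\varphi(x)=\partial_\nu\Psi_{\nu+1}(x)/\psi_{\nu+1}(x)$. This function is real analytic, and $\varphi(0)=0$. We first show that $\varphi(x)=ax$ has at most one positive solution, for each $a\in\R$. The function $\partial_\nu\Psi_{\nu+1}(x)-ax\psi_{\nu+1}(x)$ vanishes at zero and at infinity. Its derivative, divided by $\psi_{\nu+1}(x)$, equals
\[
 \text{constant}-y/2-a(\nu+2)e^{-y},\qquad y=\log(1+x^2),
\]
which has at most two zeros in $x>0$. Rolle's theorem proves the assertion. Applying $\varphi$ coordinatewise and using $\beta_1=0$, we conclude that $\varphi(\beta)\notin\operatorname{span}\{\one,\beta\}$.

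The map $\eta\mapsto(\beta,\tau,\nu)$ has an invertible derivative. Let $(\dot\beta,\dot\tau,\dot\nu)$ be the image of a direction $\dot\eta$ as in the third condition. The dependence of $\vartheta$ on $\nu$ contributes only a multiple of $g$. After division of each coordinate by $\psi_{\nu+1}(q_k)$, the hypothesis becomes
\begin{equation}
 \dot\beta\cos\vartheta-\dot\tau\one\sin\vartheta+\dot\nu\varphi(q)
 \ \in\ \R\,(\beta\sin\vartheta+\tau\one\cos\vartheta)
 \label{eq:rigid}
\end{equation}
for $\vartheta$ in an interval. This is the vanishing of an analytic cross product, so it holds for all real $\vartheta$.

Choose $\mathbf n\ne0$ orthogonal to $\one$ and $\beta$. Then $\mathbf n^\top\dot\beta\cos\vartheta+\dot\nu\,\mathbf n^\top\varphi(q)=0$. Expanding $\varphi$ about $-\tau\sin\vartheta$ shows that $\mathbf n^\top\varphi(q)=O(\cos^2\vartheta)$. Dividing by $\cos\vartheta$ and letting $\vartheta\to\pi/2$ gives $\mathbf n^\top\dot\beta=0$. Taking $\vartheta=0$ then gives $\dot\nu\,\mathbf n^\top\varphi(\beta)=0$, so $\dot\nu=0$. Equation~\eqref{eq:rigid} now gives $\dot\tau=0$ at $\vartheta=\pi/2$. It gives $\dot\beta\in\R\one$ at $\vartheta=0$, and $\dot\beta\in\R(\beta+\tau\one)$ at $\vartheta=\pi/4$. Hence $\dot\beta=0$.
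\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
\emph{The preliminary fit.}
We first show that $\sup|\mathsf C_\theta-\mathsf C_{\theta'}|\ge c|\theta-\theta'|$ on $\Theta$. Otherwise the ratio of the two distances tends to zero along a sequence of pairs. Along a subsequence, both parameters converge and their normalised difference tends to a unit vector $\dot\theta$. The two limits coincide, because $\theta\mapsto\mathsf C_\theta$ is pointwise continuous and injective. Call the common limit $\theta$. Since
\[
 \mathsf C_\theta(u,v_k)-\mathsf C_\theta(\tfrac14,v_k)=\int_{1/4}^uh_\theta(v_k\mid s)\,ds,
\]
we obtain $\int_{1/4}^uD(s,\theta)(0,\dot\theta)\,ds=0$ for all $u\in[\frac14,\frac34]$. This contradicts the third condition of Assumption~\ref{ass:family}.

The copula of $(R,Y^j)$ is uniformly within $\zeta$ of $\mathsf C_{\theta_j}$. Hence $\|\widehat\theta_j-\theta_j\|_8\le C(n^{-1/2}+\zeta)$. The entries of $\widehat{\mathbf v}_j=(F_j(\widehat y_{jk}))_{k\le K}$ are uniform order statistics. Thus the calibration error $e_j=(\widehat{\mathbf v}_j-\mathbf v,\ \theta_j-\widehat\theta_j)$ satisfies
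\begin{equation}
 \|e_j\|_8\le C(n^{-1/2}+\zeta).
 \label{eq:preliminary}
\end{equation}

\emph{Invertibility.}
The matrix $M_j$ is a Riemann sum for $\int_{1/4}^{3/4}D^\top\Pi D\,du$ at $\theta=\widehat\theta_j$, where $\Pi$ projects onto $g^\perp$. The integral is positive definite by the third condition. Its integrand is uniformly continuous on $[\frac14,\frac34]\times\Theta$. Consequently $|M_j^{-1}|\le C$ for $n\ge n_0$, whatever the value of $\widehat\theta_j$.

\emph{The expansion.}
Let $U_{(i)}=F(R_{(i)})$. Given $\mathcal G$, the vectors $(F_j(Y^j_{[i]}))_{j\le d}$ are independent over $i$, with the conditional law of $(V^j)_{j\le d}$ given $U=U_{(i)}$. The conditional mean of the indicator vector in $z_{ij}$ is therefore within $C\zeta$ of $H(U_{(i)},(\widehat{\mathbf v}_j,\theta_j))$. Let $\epsilon_{ij}$ be the indicator vector minus its conditional mean. The first two conditions of Assumption~\ref{ass:family} give
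\begin{equation}
 z_{ij}=g_{ij}\delta_i+D_{ij}e_j+r_{ij}+\epsilon_{ij},\qquad
 |r_{ij}|\le C|g_{ij}|\Bigl(\frac{\delta_i^2}{\varpi(u_i)}+|e_j|^2+\zeta\Bigr),
 \label{eq:residual}
\end{equation}
with $r_{ij}$ measurable with respect to $\mathcal G$. Since $\Pi_{lj}g_{lj}=0$,
\[
 \widehat e_j-e_j=M_j^{-1}\frac1n\sum_{l\in I_0}D_{lj}^\top\Pi_{lj}(r_{lj}+\epsilon_{lj}).
\]
Put $w_{ij}=g_{ij}/|g_{ij}|^2$ and $w_{ilj}^\top=w_{ij}^\top D_{ij}M_j^{-1}D_{lj}^\top\Pi_{lj}$. These vectors are $\mathcal G$-measurable and bounded by $C$. The asserted decomposition holds with
\[
 \xi_i=\frac1d\sum_jw_{ij}^\top\epsilon_{ij},\qquad
 \varrho_i=\frac1d\sum_jw_{ij}^\top r_{ij}-\frac1n\sum_{l\in I_0}\frac1d\sum_jw_{ilj}^\top(r_{lj}+\epsilon_{lj}).
\]

Equation~\eqref{eq:effective} gives the stated properties of $\xi_i$. For fixed $i$, it also shows that the variables $d^{-1}\sum_jw_{ilj}^\top\epsilon_{lj}$ have conditional variance at most $C/m$. They are conditionally independent over $l$ and centred. Their total contribution to $\varrho_i$ therefore has conditional second moment at most $C/(nm)$.

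For $l\in I_0$, both $|g_{lj}|$ and $1/\varpi(u_l)$ are bounded. Equation~\eqref{eq:residual} and $|w_{ij}||g_{ij}|=1$ now give the first bound in Equation~\eqref{eq:remainder}, with
\[
 Z=C\Bigl(\frac1{\sqrt{nm}}+\zeta+\frac1d\sum_j|e_j|^2+\frac1n\sum_l\delta_l^2\Bigr).
\]
The second bound follows from Equations~\eqref{eq:moments} and~\eqref{eq:preliminary}, since $\zeta^2\le\zeta$.
\end{proof}

The lower bounds use the following pairs of markets. We write $S$ for an index variable in $(0,1)$. Replacing $S$ by a strictly increasing function of it changes neither the copula nor the information in the sample.

\begin{lemma}
\label{lem:twopoint}
Fix $p_1\in[\frac12,1)$ and put $b_0=(1-p_1)/2$. There is $c_0>0$, depending only on $p_1$ and $\Theta$, with the following property. For every $p\in[\frac12,p_1]$, each case below admits laws $P_0,P_1$ of $(S,Y^1,\ldots,Y^d)$ with continuous margins such that
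\[
 P_0(S\le p)=p,\qquad P_1(S\le p)=p+\Delta,\qquad\Delta\le b_0/2.
\]
\begin{enumerate}
 \item $\Delta=c_0\sqrt{\varepsilon_n}$. Both laws belong to $\mathcal P(m,\zeta)$ for the Student-$t$ family, and the laws of the historical samples are within $\frac12$ in total variation.
 \item $\Delta=c_0/\sqrt n$. Both laws have any prescribed copula, and the same total-variation bound holds for the samples of $S$ alone.
 \item $\Delta=c_0/\sqrt n$. Both laws have any prescribed Gaussian copula, and the bound holds for the full samples.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we show that the relevant one-period laws satisfy $\Hel^2\le Cc_0/n$. This suffices when $c_0$ is small. For $2\Delta\le b\le b_0$, define
\[
 \Phi(s)=s+\Delta\bigl(1-|s-p|/b\bigr)_+.
\]
This is an increasing bijection of $[0,1]$. It preserves the interval $[p-b,p+b]\subset[\frac14,1-b_0]$ and is the identity elsewhere. Moreover,
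\begin{equation}
 \int_0^1(\sqrt{\Phi'}-1)^2\le\int_0^1(\Phi'-1)^2=\frac{2\Delta^2}b.
 \label{eq:marginhel}
\end{equation}
Given a vector $(U,V^1,\ldots,V^d)$ with uniform margins, the \emph{basic pair} takes $Y^j=V^j$, with $S=U$ under $P_0$ and $S=\Phi^{-1}(U)$ under $P_1$. The two laws have the same copula and the required values of $P_i(S\le p)$. Taking $b=b_0$ proves the second case.

\emph{The Student-$t$ case.}
Fix $\theta\in\Theta$. Divide the assets as evenly as possible into $m'=\min\{2m,d\}$ groups. Given $U$, let the $V^j$ be equal within groups and independent between groups, with distribution function $h_\theta(\cdot\mid U)$. The variance in Equation~\eqref{eq:effective} is at most $\lceil d/m'\rceil/d\le1/m$. The basic pair therefore lies in $\mathcal P(m,0)$.

By Equation~\eqref{eq:angle}, the conditional law of $\Psi_\nu^{-1}(V^j)/\sqrt{1-\rho^2}$ is $\Psi_{\nu+1}$ with location $\tau\tan\vartheta$ and scale $1/\cos\vartheta$. This family has finite Fisher information for location and scale. Hence the conditional law of $V^j$ is Lipschitz in Hellinger distance as a function of $u\in[\frac14,1-b_0]$. Change first the conditional law of the $V^j$ given $S$, and then the margin of $S$. Using Equation~\eqref{eq:marginhel} and $|\Phi(s)-s|\le\Delta$, we obtain
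\begin{equation}
 \Hel^2(P_0,P_1)\le C\Delta^2\Bigl(\frac1b+mb\Bigr).
 \label{eq:basichel}
\end{equation}
We distinguish which term of $\varepsilon_n$ is largest.

If it is $1/(n\sqrt m)$, then $m\le n^2$. Take $b=b_0/\sqrt m$. Then $\Delta^2/b^2\le3c_0^2/b_0^2$, so $2\Delta\le b$ for small $c_0$. Equation~\eqref{eq:basichel} gives $\Hel^2\le Cc_0^2/n$.

If it is $1/n^2$, take $b=2\Delta$. The two laws agree outside an event that has probability $2b$ under each. Thus $\Hel^2\le4b\le Cc_0/n$.

If it is $\min\{\zeta^2,1/n\}$, take $b=b_0$ and keep $P_0$. Define $P_1$ instead by giving $S$ the distribution function $\Phi$, while retaining the conditional law of $(Y^j)$ given $S$ from $P_0$. Equation~\eqref{eq:marginhel} gives $\Hel^2\le Cc_0^2/n$, and Equation~\eqref{eq:effective} still holds. It remains to check the first condition of Definition~\ref{def:model}.

Under $P_1$, the margin $G$ of $Y^j$ has density within $\Delta/b_0$ of one. Therefore $|G(v)-v|\le(\Delta/b_0)\min\{v,1-v\}$. The new conditional distribution function satisfies $h_j(G(v)\mid\Phi(s))=h_\theta(v\mid s)$. In Equation~\eqref{eq:angle} we have $\varpi(v)\,\partial_v\beta\le C(1+|\beta|)$ and $|\beta|\cos\vartheta\le|q|+\tau$. Since $(1+|q|)\psi_{\nu+1}(q)$ is bounded, it follows that
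\[
 \varpi(v)\,\partial_vh_\theta(v\mid u)\le C\quad\text{for all }u,v,
 \qquad|\partial_uh_\theta(v\mid u)|\le C\quad\text{for }u\in[\tfrac14,1-b_0].
\]
Hence $|h_\theta(v\mid s)-h_\theta(G(v)\mid\Phi(s))|\le C\Delta\le\zeta$ for small $c_0$, as required.

\emph{The Gaussian case.}
Under $P_0$, let $(Y^0,\ldots,Y^d)$ be centred Gaussian with the prescribed correlation matrix. Let $S$ be the standard normal distribution function evaluated at $Y^0$. Define $dP_1=\exp(-sY^0-s^2/2)\,dP_0$. This shifts the mean vector and leaves the copula unchanged. Choose $s>0$ so that $P_1(S\le p)=p+\Delta$. Then $s\le C\Delta$, and $\Hel^2=2(1-e^{-s^2/8})\le Cc_0^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
The lower bound follows from the first case of Lemma~\ref{lem:twopoint}, with $R=S$ and $x=p=p_1=\frac12$, and the two-point bound.

For $n<n_0$, the upper bound holds because $\varepsilon_n\ge n_0^{-2}$. Suppose that $n\ge n_0$, so that $k\le n/3$. Fix $x$, and put $u=F(x)$ and $N=N(x)$. Let $\widetilde F_1$ be the estimator in Equation~\eqref{eq:estimator} with $\omega$ replaced by one. By Proposition~\ref{prop:expansion},
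\begin{equation}
 \widetilde F_1(x)-u=\frac1k\sum_{i\in I(x)}\Bigl(\frac Nn+\delta_i-u\Bigr)
 +\frac1k\sum_{i\in I(x)}\xi_i+\frac1k\sum_{i\in I(x)}\varrho_i.
 \label{eq:three}
\end{equation}
We bound the three terms on the event $\Omega_0=\{N\le n/2\}$. The reflection $U\mapsto1-U$ gives the same bounds on its complement.

Let $B_s$ be the $s$th order statistic of the variables $(U_t-u)\bmod1$ in the second half of the sample. These variables are independent uniforms. On $\Omega_0$, for $1\le s\le k$, we have $U_{(N+s)}=u+B_s$, and hence
\begin{equation}
 \frac Nn+\delta_{N+s}-u=B_s-\frac s{n+1}+\frac N{n(n+1)}.
 \label{eq:rotation}
\end{equation}
By Equation~\eqref{eq:moments}, the first term of Equation~\eqref{eq:three} has second moment at most $Ck/n^2$ on $\Omega_0$. Since $I(x)$ is $\mathcal G$-measurable, the second term has second moment at most $C/(km)$.

For the third term, Equations~\eqref{eq:moments} and~\eqref{eq:rotation} give $\|\one_{\Omega_0}\delta_{N+s}\|_8^2\le C(nu+s)/n^2$. On $\Omega_0$ we have $u_{N+s}\le\frac56$, so $\varpi(u_{N+s})\ge c(N+s)/n$. For $u>0$, the binomial formula gives
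\[
 \E(N+1)^{-4}\le24\,\E\prod_{l=1}^4(N+l)^{-1}\le24(nu)^{-4}.
\]
Thus $\|(nu+s)/(N+s)\|_4\le1+\|nu/(N+1)\|_4\le C$, which also holds for $u=0$. H\"older's inequality yields
\[
 \bigl\|\one_{\Omega_0}\,\delta_{N+s}^2/\varpi(u_{N+s})\bigr\|_2\le C/n.
\]
By Equation~\eqref{eq:remainder} and Minkowski's inequality, the third term has $L^2$ norm at most $C\{(nm)^{-1/2}+n^{-1}+\zeta\}$ on $\Omega_0$.

With our choice of $k$, these bounds give
\[
 \E\bigl(\widetilde F_1(x)-u\bigr)^2\le C\Bigl(\frac1{n\sqrt m}+\frac1{n^2}+\zeta^2\Bigr).
\]
Finally, $\widetilde F=(1-\omega)F_n+\omega\widetilde F_1$ and $\E(F_n(x)-u)^2\le1/n$. Convexity of the square completes the proof, because $(1-\omega)/n=\omega\zeta^2\le\min\{\zeta^2,1/n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The support of $F$ has length at most $L$, so the upper bound is immediate for $n<n_0$. Otherwise, let $s_i=U_{(i+1)}-U_{(i)}$ for $0\le i\le n$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Then $\|s_i\|_4\le C/n$, and $d_i:=R_{(i+1)}-R_{(i)}\le Ls_i$ for $1\le i<n$.

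We have $\E R-n^{-1}\sum_iR_{(i)}=\int(F_n-F)\,dx$. On $[R_{(i)},R_{(i+1)})$, the integrand differs from $-\delta_i$ by at most $s_i+1/n$. The two remaining parts of the support contribute at most $L(s_0^2+s_n^2)$. Consequently
\[
 |\widehat\mu-\E R|\le\Bigl|\sum_{i=1}^{n-1}d_i\xi_i\Bigr|+\sum_{i=1}^{n-1}d_i|\varrho_i|
 +L\sum_{i=0}^ns_i\Bigl(s_i+\frac1n\Bigr).
\]
The $d_i$ are $\mathcal G$-measurable. Hence the first term has second moment at most $Cm^{-1}\E\sum_id_i^2\le CL^2/(nm)$. By Equations~\eqref{eq:remainder} and~\eqref{eq:moments}, the second has $L^2$ norm at most
\[
 L\sum_i\|s_i\|_4\Bigl(\frac{C\|\delta_i\|_8^2}{\varpi(u_i)}+\|Z\|_4\Bigr)
 \le CL\Bigl(\frac1{\sqrt{nm}}+\frac1n+\zeta\Bigr).
\]
The third has $L^2$ norm at most $CL/n$. This proves the upper bound.

For the lower bound, use the basic Student-$t$ pair from the proof of Lemma~\ref{lem:twopoint}, with $p=\frac12$, $b=\frac14$ and $\Delta=c_0/\sqrt{nm}$. Put $R=LS/2$. Both quantile functions are $L$-Lipschitz, since $\Phi'\ge\frac12$. The means differ by $Lb\Delta/2$, and Equation~\eqref{eq:basichel} gives $\Hel^2\le Cc_0^2/n$. The two-point bound applies for small $c_0$.
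\end{proof}

\subsection{Proofs for Section~\ref{sec:performance}}
\label{app:performance}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write $W=W(F,G)$. Integrals of a $1$-Lipschitz function against $F$ and $G$ differ by at most $W$, and $|\mathcal C(F)-\mathcal C(G)|\le W/(1-\alpha)$. If the second moment of $G$ is below $\sigma^2/2$, then $W\ge\sigma^2/2$. In this case the loss bound holds because the objective is bounded. We may therefore suppose that both second moments are at least $\sigma^2/2$.

\emph{The Bellman recursion.}
Take as state the log wealth $y$ and the previous weight $b\in[0,1]$. Set $\mathcal V_T(y,b)=\mathsf U_\gamma(e^y)$ and
\begin{align*}
 f_t(z,a)&=\int\mathcal V_{t+1}\bigl(z+\log(1+ar),a\bigr)\,dF(r)-\lambda a\,\mathcal C(F),\\
 Q_t(y,b,a)&=f_t(y-\kappa|a-b|,a),\qquad\mathcal V_t(y,b)=\max_{a\in[0,1]}Q_t(y,b,a).
\end{align*}
A hat denotes the corresponding quantity for $G$. Log wealth stays bounded over the fixed horizon, so it suffices to obtain bounds that are uniform for $y$ in bounded sets. We prove by backward induction that:
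\begin{enumerate}
 \item[(a)] $\mathcal V_t$ and $\widehat{\mathcal V}_t$ are concave, with bounded Lipschitz gradients and $y$-derivatives at least $c$;
 \item[(b)] $|\nabla\mathcal V_t-\nabla\widehat{\mathcal V}_t|\le CW$.
\end{enumerate}
Both statements hold at $T$, since $\gamma\ge1$.

Suppose that they hold at $t+1$, and write $f=f_t$. The second derivative of $\log(1+ar)$ in $a$ is at most $-\frac49r^2$. Together with (a) and the second-moment bound, this shows that $f(z,a)+ca^2$ is concave. Moreover, $f_z\ge c$, and
\[
 \nabla f(z,a)=\int\Bigl(\partial_y\mathcal V_{t+1},\ \frac r{1+ar}\,\partial_y\mathcal V_{t+1}+\partial_b\mathcal V_{t+1}\Bigr)\,dF(r)-\bigl(0,\lambda\mathcal C(F)\bigr).
\]
The integrand is bounded and Lipschitz in $(z,a,r)$. Hence $\nabla f$ is bounded and Lipschitz, and $|\nabla f-\nabla\widehat f|\le CW$.

It follows that $Q_t$ is jointly concave and strongly concave in $a$, and that $Q_t-\widehat Q_t$ is $CW$-Lipschitz in $a$. At a fixed state, let $a^\circ$ and $\widehat a$ be the unique maximisers of $Q_t$ and $\widehat Q_t$. Then
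\[
 c|a^\circ-\widehat a|^2\le Q_t(a^\circ)-Q_t(\widehat a)
 \le(Q_t-\widehat Q_t)(a^\circ)-(Q_t-\widehat Q_t)(\widehat a)\le CW|a^\circ-\widehat a|.
\]
This familiar perturbation argument gives
\begin{equation}
 |a^\circ-\widehat a|\le CW,\qquad Q_t(a^\circ)-Q_t(\widehat a)\le CW^2.
 \label{eq:onestep}
\end{equation}

Let $a^\pm$ maximise $f(y\mp\kappa(a-b),a)$ over $[0,1]$. These objectives are strongly concave, with derivatives that are Lipschitz in $(y,b)$. Thus $a^\pm$ are Lipschitz in $(y,b)$. By concavity of $Q_t$, the inequalities $a^+>b$ and $a^-<b$ cannot both hold, and
\[
 a^\circ=b+(a^+-b)_+-(b-a^-)_+.
\]
Hence $a^\circ$ is Lipschitz as well.

The function $\mathcal V_t$ is concave. We claim that, for $0<b<1$,
\begin{equation}
 \nabla\mathcal V_t(y,b)=\bigl(f_z,\ \max\{-\kappa f_z,\min\{f_a,\kappa f_z\}\}\bigr),
 \label{eq:envelope}
\end{equation}
with the right-hand side evaluated at $(y-\kappa|a^\circ-b|,a^\circ)$. A concave function that is touched from below at an interior point by a differentiable function is differentiable there, with the same gradient \citep{bs}. If $a^\circ\ne b$, use the lower function $(y',b')\mapsto f(y'-\kappa|a^\circ-b'|,a^\circ)$. Optimality gives $\operatorname{sign}(a^\circ-b)f_a\ge\kappa f_z$, and Equation~\eqref{eq:envelope} follows. If $a^\circ=b$, use $(y',b')\mapsto f(y',b')$. Optimality gives $|f_a|\le\kappa f_z$, and it follows again. The formula extends to $b\in\{0,1\}$ by continuity. Together with the Lipschitz property of $a^\circ$ and Equation~\eqref{eq:onestep}, it proves (a) and (b) at $t$.

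\emph{The loss.}
The return $R_{t+1}$ is independent of all information available at date $t$. Telescoping the Bellman recursion therefore shows that $J_P^*=\mathcal V_0(0,0)$ and that every rule satisfies
\[
 \mathcal L(P,a)=\sum_{t<T}\E\bigl[\mathcal V_t(\log X_t,a_{t-1})-Q_t(\log X_t,a_{t-1},a_t)\bigr].
\]
Equation~\eqref{eq:onestep} gives the two upper bounds in the lemma. Every summand is nonnegative, and strong concavity of $Q_0$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Projection onto a closed convex set containing $F$ does not increase the $L^2$ distance to $F$. Thus
\[
 \E\,W(F,\widehat F)^2\le\int_{-1/2}^{1/2}\E\bigl(\widetilde F(x)-F(x)\bigr)^2\,dx\le C\varepsilon_n
\]
by Theorem~\ref{thm:margin}. Lemma~\ref{lem:transfer}, applied conditionally on the historical sample, proves the upper bound.

For the lower bound, let $G_{p,r}$ put mass $p$ at $-r$ and mass $1-p$ at $\frac14$. We first show that $a^*(G_{1/2,0})>0$. In this market, returns are nonnegative and the CVaR charge is zero, because $\alpha\ge\frac12$. Suppose that the optimal initial weight is zero. The state at date one is then deterministic, so the optimal terminal wealth $X_T$ is independent of $R_1$. Replace each optimal weight $a_t$ by $\max\{a_t,s\}$, where $0<s<1$. This increases total turnover by at most $s$ and reduces no growth factor. Terminal wealth is therefore at least $X_Te^{-\kappa s}(1+sR_1)$. The expected utility of this lower bound has derivative $(\frac18-\kappa)\,\E X_T^{1-\gamma}>0$ at $s=0$, which contradicts optimality.

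By the continuity of $a^*$ in Lemma~\ref{lem:transfer}, we can fix $r\in(0,\frac14)$ with $\bar a:=a^*(G_{1/2,r})>0$. Put
\[
 p_1=\frac1{1+4r},\qquad b_0=\frac{1-p_1}2,\qquad\sigma_0^2=\frac{b_0}{16}.
\]
For $p\le1-b_0$, the law $G_{p,r}$ belongs to $\mathcal F_{\sigma_0}$. For $p_1\le p\le1-b_0$, its mean is nonpositive and its CVaR charge is nonnegative. Cash is then optimal by Jensen's inequality, so $a^*(G_{p,r})=0$.

Let $\Delta$ be as in the first case of Lemma~\ref{lem:twopoint}. Moving from $p=\frac12$ in steps of size $\Delta$, we reach $[p_1,1-b_0]$ in at most $1/\Delta$ steps. During these steps $a^*(G_{p,r})$ goes from $\bar a$ to zero. Hence some $p\in[\frac12,p_1]$ satisfies
\[
 |a^*(G_{p+\Delta,r})-a^*(G_{p,r})|\ge\bar a\Delta.
\]
Take $P_0,P_1$ from Lemma~\ref{lem:twopoint} at this $p$. For $0<s\le\frac14$, define the index return by
\[
 R=-r\,\one\{S\le p\}+\tfrac14\,\one\{S>p\}+s(S-p).
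\]
This is a strictly increasing function of $S$. The two resulting margins are continuous, belong to $\mathcal F_{\sigma_0}$, and lie within $W$-distance $s$ of $G_{p,r}$ and $G_{p+\Delta,r}$, respectively. For small $s$, Lemma~\ref{lem:transfer} shows that their optimal initial weights differ by at least $\bar a\Delta/2$.

The initial weight of a learning rule is an estimator of $a^*(F)$ based on the historical sample. By the two-point bound, its mean squared error is at least $c\Delta^2$ in one of the two markets. The last inequality of Lemma~\ref{lem:transfer} then gives a loss of at least $c\Delta^2=cc_0^2\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:history}]
The upper bound follows from Lemma~\ref{lem:transfer} and $\E\,W(F,F_n)^2\le1/(4n)$. For the two lower bounds, repeat the last two paragraphs of the preceding proof with the second and third cases of Lemma~\ref{lem:twopoint}, respectively. In both cases $\Delta^2=c_0^2/n$, and the two markets belong to $\mathcal M_\sigma(\mathsf C)$.
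\end{proof}

\end{document}
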